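# A short proof of the asymptotic normality of the functional median

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We give an elementary proof of the central limit theorem of Gervini (2008) for the median of a random sample in $L^2(T)$, together with the influence function that determines the limiting covariance. The proof applies to every distribution that is not concentrated on a line and for which the reciprocal of the distance to the median is integrable. Two deterministic inequalities for spatial signs reduce the problem to the law of large numbers and the central limit theorem for averages. No preliminary consistency result, Taylor expansion or uniform convergence theorem is needed.

*Some key words:* Bahadur representation; Central limit theorem; Functional data; Influence function; Spatial sign.

## 1. INTRODUCTION

The median of a sample of curves minimizes the sum of the $L^2$ distances to the observations. Gervini (2008) studied this estimator jointly with the spherical principal components of Locantore et al. (1999). We take as his main theorem his Theorem 6, which says that the median is asymptotically Gaussian under a symmetric finite-component model with a finite inverse moment. Its statement incorporates the influence function of his Theorem 5 and the eigenvalues of his Theorem 3, so we derive these as well.

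The difficulty is that the estimating equation is singular at every observation, and its linearization appears to be useful only after the estimator has been located. For the multivariate median, studied by Brown (1983), the simplest solution known to us is the convexity method of Haberman (1989), Niemiro (1992) and Hjort & Pollard (1993); for its application to the median, see Möttönen et al. (2010) and Brunel (2025). One expands the expected criterion to second order, bounds the random remainder, turns pointwise convergence of convex functions into uniform convergence on compact sets, and then compares minimizers.

In infinite dimensions, Cardot et al. (2013) treated a recursive estimator and Chakraborty & Chaudhuri (2014) used finite-dimensional approximations. The closest results to ours are those of Romon (2022), who obtained norm consistency and a central limit theorem in separable Hilbert spaces. We therefore claim no priority for the generality of our statements. Romon's work is cited from memory, and the technical supplement containing Gervini's own proofs was not available to us.

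The contribution of this article is the proof. We show that the directions from the median to the data are close in mean square to the directions from any point at which the average direction is small, however far apart the two points may be. We then bound the error of the linearization by this change of direction, so the estimator never has to be located. The two inequalities are derived in § 2. Section 3 introduces the model and treats consistency, § 4 contains the main theorem, and the remaining proofs are given in full in the Appendix.

## 2. THE MEDIAN AND ITS SIGNS

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(T)$, with $T$ an interval, and $u\otimes u$ for the operator $f\mapsto\langle u,f\rangle u$. Operators carry the operator norm. A median of a distribution $P$ is any minimizer of

$$F_P(y)=E_P(\|X-y\|-\|X\|).$$

Every $P$ has a median (Kemperman, 1987), denoted by $M(P)$ when it is unique. Given a random sample $X_1,\ldots,X_n$, let $\tilde\mu_n$ be any measurable choice of a median of the empirical measure $P_n$.

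Call $u$ a *sign* of $x$ if $\|u\|\le1$ and $x=\|x\|u$. Thus $u=x/\|x\|$ if $x\ne0$, while every point of the unit ball is a sign of $0$. A point $m$ is a median of $P$ if and only if signs $V(x)$ of $x-m$ can be chosen so that

$$E_P(V)=0. \tag{1}$$

This is the familiar estimating equation, in the form that allows an atom at $m$ (Kemperman, 1987; Vardi & Zhang, 2000). A derivation is included in the Appendix.

Let $m$ and $V$ satisfy (1), let $\mu$ be any point, and let $U(x)$ be a sign of $x-\mu$. Put

$$h=m-\mu,\quad R=\|x-\mu\|,\quad S=\|x-m\|,\quad D=\|U-V\|,\quad a=1-\langle U,V\rangle .$$

Then $D\le2$, $D^2\le 2a$ and $|R-S|\le\|h\|\le R+S$. Since $h=RU-SV$, $R\|U\|^2=R$ and $S\|V\|^2=S$, we have

$$\langle U,h\rangle=R-S+Sa,\qquad \langle U-V,h\rangle=(R+S)a. \tag{2}$$

The second identity gives $\|h\|D^2\le2\langle U-V,h\rangle$. Taking expectations, using (1) and cancelling $\|h\|$, we obtain our first inequality,

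$$E_P(D^2)\le2\|E_P(U)\|. \tag{3}$$

It also holds if $h=0$, because $U-V$ then vanishes away from the single point $\mu$, so that $E_P(D^2)\le2E_P(D)=2\|E_P(U)\|$.

Next, $R(U-V)=h-(R-S)V$, so the first identity in (2) gives

$$R(U-V)-(I-U\otimes U)h=(R-S)(U-V)+SaU .$$

Both terms on the right have norm at most $D\|h\|$, the second because $0\le Sa\le\langle U-V,h\rangle$. This is our second inequality:

$$\|R(U-V)-(I-U\otimes U)h\|\le2D\|h\|. \tag{4}$$

The second identity in (2) is classical, and yields the inner-product inequality of Dunkl & Williams (1964). Linearizations of the sign with remainders bounded by powers of $\|h\|/R$ are also standard (Bai et al., 1990; Möttönen et al., 2010). What matters here is the combination: the remainder in (4) is measured by $D$, and (3) controls $D$ without any knowledge of $h$.

If $P$ is not concentrated on a line, by which we always mean an affine line, its median is unique. Indeed, if $\mu$ is also a median, we may choose $E_P(U)=0$. Then (3) and (4) give $h=\langle U,h\rangle U$ almost surely, so either $h=0$ or $X=\mu+RU$ lies on a fixed line. For such a $P$, moreover, the operator

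$$E_P\{w\,(I-U\otimes U)\} \tag{5}$$

has a bounded inverse for every positive integrable weight $w$; see the Appendix.

## 3. CONSISTENCY AND THE FINITE-COMPONENT MODEL

Neither theorem of this section is needed for asymptotic normality. The first shows that (3) and (4) also give Gervini's Theorem 2, with convergence in norm in place of weak convergence.

THEOREM 1. *If the sample comes from a distribution $P_0$ that is not concentrated on a line, then $\|\tilde\mu_n-M(P_0)\|\to0$ almost surely.*

Gervini's model is

$$X=\mu+\sum_{k=1}^p Z_k\lambda_k^{1/2}\phi_k,\qquad \lambda_1\ge\cdots\ge\lambda_p>0, \tag{6}$$

where the $\phi_k$ are orthonormal and $Z=(Z_1,\ldots,Z_p)^{\mathrm T}$ has symmetric and exchangeable marginals. This means that the law of $Z$ is unchanged when its coordinates are permuted or when any one of them changes sign.

Let $\Lambda=\operatorname{diag}(\lambda_1,\ldots,\lambda_p)$, so that $R^2=Z^{\mathrm T}\Lambda Z$. Take $U(\mu)=0$ and read $0/0$ as $0$. Changing the sign of $Z_k$ reverses $\langle U,\phi_k\rangle=\lambda_k^{1/2}Z_k/R$ and leaves $R$ and the other coordinates of $U$ unchanged. Hence $E(U)=0$, so that $\mu$ is a median, and for any integrable $w(R)$,

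$$E\{w(R)\,U\otimes U\}=\sum_{k=1}^pE\{w(R)\lambda_kZ_k^2/R^2\}\,\phi_k\otimes\phi_k. \tag{7}$$

The spherical principal components are the eigenfunctions of $E(U\otimes U)$, whose kernel we denote by $\tilde\rho$.

THEOREM 2. *Under model* (6),

$$\tilde\rho(s,t)=\sum_{k=1}^p\tilde\lambda_k\phi_k(s)\phi_k(t),\qquad \tilde\lambda_k=E\{\lambda_kZ_k^2/(Z^{\mathrm T}\Lambda Z)\},$$

*and $\tilde\lambda_1\ge\cdots\ge\tilde\lambda_p$. For $k<p$, we have $\tilde\lambda_k>\tilde\lambda_{k+1}$ if and only if $\lambda_k>\lambda_{k+1}$ and $\operatorname{pr}(Z_1Z_2\ne0)>0$.*

This is Gervini's Theorem 3, with its nondegeneracy condition made precise. It suffices that $\operatorname{pr}(Z_k=0)=0$. It does not suffice that $Z_k$ be nonconstant: if $Z$ is uniform on the $2p$ signed coordinate vectors, then every $\tilde\lambda_k$ equals $1/p$. The symmetry arguments behind (7) and Theorem 2 are not new; compare Marden (1999) and Dürre et al. (2016).

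## 4. INFLUENCE FUNCTION AND ASYMPTOTIC NORMALITY

Let $P_{\varepsilon,z}=(1-\varepsilon)P_0+\varepsilon\delta_z$, where $\delta_z$ is the unit mass at $z$. The influence function and the gross-error sensitivity of the median are

$$\mathrm{IF}_M(z)=\lim_{\varepsilon\downarrow0}\frac{M(P_{\varepsilon,z})-M(P_0)}{\varepsilon},\qquad \gamma_M^*=\sup_z\|\mathrm{IF}_M(z)\|,$$

the limit being taken in norm. Since (3) and (4) hold for every distribution, one argument handles both contamination and sampling. Expectations without a subscript refer to $P_0$.

THEOREM 3. *Suppose that $P_0$ is not concentrated on a line and that its median $\mu$ satisfies $E(\|X-\mu\|^{-1})<\infty$. Take $U(\mu)=0$, and let $\Gamma=E\{(I-U\otimes U)/R\}$ and $\bar U_n=n^{-1}\sum_{i=1}^nU(X_i)$.*

(i) *For every $z\in L^2(T)$, $\mathrm{IF}_M(z)=\Gamma^{-1}U(z)$.*

(ii) *Almost surely,*

$$\tilde\mu_n-\mu=\Gamma^{-1}\bar U_n+o(\|\bar U_n\|).$$

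(iii) *The sequence $n^{1/2}(\tilde\mu_n-\mu)$ has a centred Gaussian limiting distribution in $L^2(T)$, with covariance function $\rho_M(s,t)=E\{\mathrm{IF}_M(X)(s)\,\mathrm{IF}_M(X)(t)\}$.*

Under model (6) the operator $\Gamma$ is diagonal, and we obtain Gervini's Theorems 5 and 6.

THEOREM 4. *Assume model* (6) *with $p\ge2$ and $E(\|Z\|^{-1})<\infty$. Let $c=E\{(Z^{\mathrm T}\Lambda Z)^{-1/2}\}$ and $\xi_k=E\{Z_k^2(Z^{\mathrm T}\Lambda Z)^{-3/2}\}$. Then the conclusions of Theorem* 3 *hold, with $\mathrm{IF}_M(\mu)=0$ and*

$$\begin{aligned}
\mathrm{IF}_M(z)&=\frac{U(z)}{c}+\sum_{k=1}^p\frac{\lambda_k\xi_k}{c(c-\lambda_k\xi_k)}\langle\phi_k,U(z)\rangle\phi_k,\qquad U(z)=\frac{z-\mu}{\|z-\mu\|},\quad z\neq\mu,\\
\gamma_M^*&=\frac1{\min_{1\le k\le p}(c-\lambda_k\xi_k)},\\
\rho_M(s,t)&=\sum_{k=1}^p\frac{\tilde\lambda_k}{(c-\lambda_k\xi_k)^2}\,\phi_k(s)\phi_k(t).
\end{aligned}$$

The condition $p\ge2$ is implicit in the original statement, whose denominators vanish when $p=1$. Gervini also assumes nondegenerate marginals and the absence of atoms near the origin; neither has to be imposed here.

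The step from (3) and (4) to Theorem 3 is a single truncation of $1/R$. Limit theorems are applied only to fixed functions of the observations, never to functions that depend on the estimator. This is why the convexity lemma and the comparison of minimizers are not needed, and why the dimension plays no part. The argument is specific to the median in a Hilbert space, whereas the convexity method covers many other estimators.

## APPENDIX

### *Technical details*

We use two standard limit theorems (Bosq, 2000, Ch. 2). Let $Y_1,Y_2,\ldots$ be independent and identically distributed in a separable Hilbert space. If $E\|Y_1\|<\infty$, then $\bar Y_n\to E(Y_1)$ in norm almost surely. If $E\|Y_1\|^2<\infty$, then $n^{1/2}\{\bar Y_n-E(Y_1)\}$ converges in distribution to a centred Gaussian element with the covariance of $Y_1$.

The first theorem applies to $w\,U\otimes U$, for integrable $w$, in the space of Hilbert–Schmidt operators, whose norm dominates the operator norm. Applying it also to the scalar $w$, we see that sample averages of $w(I-U\otimes U)$ converge in operator norm. Under model (6), only the finite-dimensional versions of these theorems are involved.

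*Derivation of* (1). Let $m$ be a median, let $\alpha=P(\{m\})$ and let

$$g=\int_{x\ne m}\frac{x-m}{\|x-m\|}\,P(dx).$$

By bounded convergence, the right derivative of $\tau\mapsto F_P(m+\tau g)$ at $0$ is $\alpha\|g\|-\|g\|^2$. It is nonnegative, so $\|g\|\le\alpha$. Thus (1) holds with $V(m)=-g/\alpha$ if $\alpha>0$, and with $V(m)=0$ otherwise. Conversely, if (1) holds, integration of

$$\|x-y\|-\|x-m\|\ge\langle V,x-y\rangle-\langle V,x-m\rangle=\langle V,m-y\rangle$$

gives $F_P(y)\ge F_P(m)$ for all $y$.

*Invertibility of* (5). The operator $B=E_P(w\,U\otimes U)$ is compact, self-adjoint and nonnegative, so $\|B\|=E_P(w\langle U,f\rangle^2)$ for some unit vector $f$. This is strictly less than $E_P(w)$, since otherwise $U=\pm f$ almost surely and $P$ is concentrated on a line. Hence $E_P(w)I-B$ has a bounded inverse.

*Proof of Theorem* 1. Let $\mu=M(P_0)$ and choose $U$ with $E(U)=0$. Put $h_n=\tilde\mu_n-\mu$ and $A_n=E_{P_n}\{(I-U\otimes U)/(1+R)\}$. By (4), applied to $P_n$,

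$$\|(I-U\otimes U)h_n\|\le D(R+2\|h_n\|).$$

Divide by $1+R$, average, and use the Cauchy–Schwarz inequality and (3):

$$\|A_nh_n\|\le(1+2\|h_n\|)\{2\|E_{P_n}(U)\|\}^{1/2}.$$

Almost surely, $E_{P_n}(U)\to0$ and $A_n$ converges to an invertible operator of the form (5). Therefore $\|h_n\|/(1+2\|h_n\|)\to0$, and so $h_n\to0$. $\square$

*Proof of Theorem* 2. The expansion is (7) with $w=1$. Put $u=Z_k^2$, $v=Z_{k+1}^2$ and $W=\sum_{j\ne k,k+1}\lambda_jZ_j^2$. Exchanging $Z_k$ and $Z_{k+1}$ in the definition of $\tilde\lambda_{k+1}$, we get

$$\tilde\lambda_k-\tilde\lambda_{k+1}=E\left\{\frac{u}{u+(\lambda_{k+1}v+W)/\lambda_k}-\frac{u}{u+(\lambda_kv+W)/\lambda_{k+1}}\right\}.$$

The integrand is nonnegative. It is positive exactly when $\lambda_k>\lambda_{k+1}$ and $Z_kZ_j\ne0$ for some $j\ne k$. By exchangeability, the latter event has positive probability if and only if $\operatorname{pr}(Z_1Z_2\neq0)>0$. $\square$

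*Proof of Theorem* 3. There is no atom at $\mu$, so $E(U)=0$ by (1). The operator $\Gamma$ has the form (5) and is therefore invertible.

Let $Q_n$ be either $P_n$, or $P_{\varepsilon_n,z}$ with $z\ne\mu$ and $\varepsilon_n\downarrow0$, and write $E_n$ for expectation under $Q_n$. Then $Q_n(\{\mu\})=0$ and, for every positive integer $K$,

$$E_n(U)\to0,\qquad \Gamma_n=E_n\{(I-U\otimes U)/R\}\to\Gamma,\qquad E_n(R^{-1}1_{\{R^{-1}>K\}})\to E(R^{-1}1_{\{R^{-1}>K\}}).$$

For contamination this is immediate. For $P_n$ it holds almost surely by the strong law, and we fix a sample sequence for which it holds.

Let $\mu+h_n$ be a median of $Q_n$, and let $D_n$ be the corresponding function $D$. Divide (4) by $R$, integrate and use (1):

$$\|E_n(U)-\Gamma_nh_n\|\le2\|h_n\|\,E_n(D_n/R). \tag{A1}$$

By the Cauchy–Schwarz inequality, (3) and $D_n\le2$,

$$E_n(D_n/R)\le K\{2\|E_n(U)\|\}^{1/2}+2E_n(R^{-1}1_{\{R^{-1}>K\}}).$$

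Letting $n\to\infty$ and then $K\to\infty$ shows that $E_n(D_n/R)\to0$. Since $\Gamma_n\to\Gamma$, inequality (A1) now gives $\|\Gamma^{-1}E_n(U)-h_n\|\le\eta_n\|h_n\|$ with $\eta_n\to0$. As soon as $\eta_n\le1/2$ we have $\|h_n\|\le2\|\Gamma^{-1}E_n(U)\|$, and therefore

$$h_n=\Gamma^{-1}E_n(U)+o\{\|E_n(U)\|\}. \tag{A2}$$

For $Q_n=P_{\varepsilon_n,z}$ we have $E_n(U)=\varepsilon_nU(z)$, so (A2) proves (i) for $z\ne\mu$. Under $P_{\varepsilon,\mu}$ the sign $U$ still has mean zero, so the median remains $\mu$ and $\mathrm{IF}_M(\mu)=0$.

For $Q_n=P_n$, relation (A2) is (ii). Since $U$ is bounded and centred, the central limit theorem applies to $n^{1/2}\bar U_n$. Part (iii) follows from (i), (ii) and Slutsky's lemma. $\square$

*Proof of Theorem* 4. As $R\ge\lambda_p^{1/2}\|Z\|$, we have $c=E(R^{-1})<\infty$. Also $Z\ne0$ almost surely, so exchangeability gives $\xi_k>0$ for every $k$. By (7),

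$$E(U\otimes U/R)=\sum_{k=1}^p\lambda_k\xi_k\,\phi_k\otimes\phi_k,\qquad E(U\otimes U)=\sum_{k=1}^p\tilde\lambda_k\,\phi_k\otimes\phi_k .$$

The first operator has rank $p\ge2$. A line carrying $P_0$ would pass through $\mu$, by symmetry, and would force this rank to be one. Thus Theorem 3 applies.

Since $c=\sum_j\lambda_j\xi_j$, the operator $\Gamma=cI-E(U\otimes U/R)$ multiplies $\phi_k$ by $c-\lambda_k\xi_k\in(0,c)$, and multiplies functions orthogonal to $\phi_1,\ldots,\phi_p$ by $c$. Hence

$$\Gamma^{-1}=\frac1cI+\sum_{k=1}^p\frac{\lambda_k\xi_k}{c(c-\lambda_k\xi_k)}\,\phi_k\otimes\phi_k,$$

which gives $\mathrm{IF}_M$. For $z\ne\mu$, $U(z)$ ranges over the whole unit sphere, so $\gamma_M^*=\|\Gamma^{-1}\|=1/\min_k(c-\lambda_k\xi_k)$. Finally, $\rho_M$ is the kernel of

$$\Gamma^{-1}E(U\otimes U)\Gamma^{-1}=\sum_{k=1}^p\frac{\tilde\lambda_k}{(c-\lambda_k\xi_k)^2}\,\phi_k\otimes\phi_k. \qquad\square$$
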